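\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{How Much Block Momentum Can Model Averaging Tolerate?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block momentum applies a heavy-ball update with parameter $\mu$ once every $K$ local gradient steps. Its known guarantees shrink the step size $\eta$ as $K$ grows. We ask how much momentum can be added when $K$ is arbitrary and $\eta$ is left alone. For $L$-smooth convex objectives the answer is exactly $1/2$. Below this value the method keeps the rate of plain model averaging, up to a logarithm in the noise terms, for all $K$ and all $\eta\le 1/L$. Above it the method can cycle for every large $K$, even with exact gradients. For nonconvex objectives no fixed momentum is tolerated. With exact gradients the critical value is asymptotic to $\sqrt{(4-\eta L)/(K\eta L)}$.
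\end{abstract}

\section{Introduction}
Communication is a major cost of distributed training. In K-step averaging (K-AVG, or local SGD), each learner takes $K$ stochastic gradient steps before the models are averaged \cite{zhou}. On smooth convex problems, K-AVG admits a step size of order $1/L$ for every $K$, and its worst-case rate is known \cite{woodworth,glasgow}.

Chen and Huo \cite{chen} added momentum at the averaging step. Cong and Liu \cite{cong} analyze the heavy-ball form of this idea, which they call M-AVG, and advise reducing $K$ when momentum is switched on. For $K\ge2$ their theorem needs $K\eta L\le(1-\mu)/2$. The analysis of SlowMo \cite{slowmo} also shrinks $\eta$ as $K$ grows. For convex problems the best result we know is that of Khaled et al.\ \cite[Theorem 2]{khaled}, which for M-AVG requires $\mu K\eta L\le(1-\mu)/16$. Thus, for any fixed $\mu>0$, these results only cover blocks in which a learner gets about as far as in a bounded number of steps of size $1/L$. Recent studies of long blocks use linear models of the inner loop \cite{agarwala,topollai}. On convex quadratics, however, every $\mu<1$ converges for every $K$ when gradients are exact and $\eta L\le1$.

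Much more is known for $K=1$, which is Polyak's heavy-ball method. It converges when $\eta L<2(1-\mu)$ \cite{zavriev,ghadimi}, and for other parameters it can cycle on strongly convex functions \cite{lessard,goujaud}. Sharp boundaries between these behaviors are obtained in \cite{pt1,pt2}. The cycles are built by prescribing a gradient at each point of the cycle. For long blocks one must instead fit whole descent trajectories into a single convex function.

In this paper we ask whether the conflict between $K$ and $\mu$ described in \cite{cong} is real. \emph{With the step size fixed, how much block momentum is safe however rarely the learners communicate?} We prove the following.
\begin{itemize}
\item For convex objectives and $\mu<1/2$, M-AVG has the rate of K-AVG, up to a factor $\log K$ in the noise terms, for every $K$ and every $\eta\le1/L$.
\item The constant $1/2$ is exact. For every $\mu>1/2$ and all large $K\eta L$, M-AVG started from rest fails to converge on some smooth convex function.
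\item For nonconvex objectives and exact gradients, the largest safe $K\eta L$ lies between $\frac12$ and $4$ times $(1-\mu)/\mu^2$. We find the sharp constant for long blocks.
\end{itemize}

Section 2 gives the algorithm and the assumptions. Section 3 contains the theorems, their proofs and the resulting tuning rules. Section 4 gives an explicit example, and Section 5 concludes.

\medskip\noindent
Notations: Norms are Euclidean. There are $P$ learners, the mini-batch size is $B$, and $N$ is the number of meta iterations, or rounds. We write
\[
a=\eta L,\qquad H=K\eta,\qquad h=K\eta L .
\]
A space $\mathbb C^I$ is treated as a real space with inner product $\ip pq=\re\sum_k\bar p_kq_k$.

\section{Algorithm and Model}
The problem is to minimize a differentiable function $F:\RR^m\to\RR$ under the following conditions.

\begin{assumption}\label{as}\leavevmode
\begin{itemize}
\item $F$ is $L$-smooth, meaning that $\nabla F$ is $L$-Lipschitz, and $F^*=\inf F$ is finite.
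\item Samples $\xi$ are i.i.d., with $\EE\nabla F(w;\xi)=\nabla F(w)$ and $\EE\norm{\nabla F(w;\xi)-\nabla F(w)}^2\le\sigma^2$.
\item The parameters satisfy $0<\eta L\le1$ and $0\le\mu<1$.
\end{itemize}
\end{assumption}

M-AVG \cite{cong} starts from a point $w_1$ and the velocity $v_1=0$. In round $n$, learner $j$ sets $y^j_0=w_n$ and computes
\[
y^j_{k+1}=y^j_k-\frac{\eta}{B}\sum_{s=1}^B\nabla F(y^j_k;\xi^j_{k,s}),\qquad k=0,\dots,K-1,
\]
with fresh samples. The global learner then sets
\begin{equation}\label{alg}
x_n=\frac1P\sum_{j=1}^Py^j_K,\qquad d_n=x_n-w_n,\qquad v_{n+1}=\mu v_n+d_n,\qquad w_{n+1}=w_n+v_{n+1}.
\end{equation}
Thus $w_{n+1}=x_n+\mu v_n$, and $\mu=0$ gives K-AVG. The triangle inequality in $\ell^2$ yields
\begin{equation}\label{vd}
(1-\mu)^2\sum_{n=1}^{N+1}\norm{v_n}^2\le\sum_{n=1}^N\norm{d_n}^2 .
\end{equation}

We call $(K,\eta,\mu)$ \emph{safe} for a class of objectives if, with exact gradients, $\nabla F(w_n)\to0$ for every $F$ in the class, in every dimension and from every $w_1$. With exact gradients $P$ and $B$ play no role, so more processors cannot repair an unsafe choice. In the \emph{convex class}, $F$ is in addition convex and has a minimizer $w^*$. We then put $D=\norm{w_1-w^*}$.

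\section{Main Results}
\subsection{Convergence of M-AVG up to momentum $1/2$}

\begin{theorem}\label{up}
Under Assumption \ref{as}, let $F$ be in the convex class. Suppose that $\mu\le1/2$ and that $\delta=1-2\mu+(1-\eta L)/K$ is positive. Then, with an absolute constant $C$, for all $N\ge1$,
\begin{equation}\label{rate}
\frac1N\sum_{n=1}^N\EE[F(x_n)-F^*]\le\frac C\delta\left[\frac{D^2}{K\eta N}+(1+\ln K)\left(\frac{\eta\sigma^2}{PB}+\frac{L\eta^2(K-1)\sigma^2}{B}\right)\right].
\end{equation}
If $\sigma=0$, then $\sum_n\norm{\nabla F(w_n)}^2<\infty$.
\end{theorem}

The proof compares each average $x_n$ with the averages of one, two and seven rounds earlier. We need two lemmas. The first combines standard local SGD estimates \cite{woodworth} with the last-iterate argument of Shamir and Zhang \cite{shamir}. Put
\[
\varepsilon=\frac{2\eta^2\sigma^2}{PB}+\frac{L\eta^3(K-1)\sigma^2}{B},\qquad \Xi=K(1+\ln K)\,\varepsilon .
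\]

\begin{lemma}\label{round}
Let $F$ be convex, and let $u$ be a square-integrable point determined before round $n$. Then
\[
2H\,\EE[F(x_n)-F(u)]\le\EE\norm{w_n-u}^2-\EE\norm{x_n-u}^2-\frac{1-a}K\EE\norm{d_n}^2+\Xi .
\]
\end{lemma}

\begin{proof}
Let $\bar y_k$ be the mean of the $y^j_k$, and let
\[
V_k=\frac1P\sum_j\norm{y_k^j-\bar y_k}^2=\frac1{2P^2}\sum_{i,j}\norm{y^i_k-y^j_k}^2.
\]
An exact gradient step is nonexpansive, so $\EE V_k\le k\eta^2\sigma^2/B$. Write $\Delta_k=\bar y_{k+1}-\bar y_k=-\eta(\bar g_k+e_k)$, where $\bar g_k$ is the mean of the $\nabla F(y^j_k)$. The noise $e_k$ has conditional mean zero and variance at most $\sigma^2/(PB)$.

Apply smoothness and convexity at each $y^j_k$, and average over $j$. This gives
\[
F(\bar y_{k+1})-F(u)\le\ip{\bar g_k}{\bar y_{k+1}-u}+\tfrac L2\norm{\Delta_k}^2+\tfrac L2V_k .
\]
If $u$ is determined before step $k$, then $\EE\ip{e_k}{\bar y_{k+1}-u}=-\eta\EE\norm{e_k}^2$. Hence
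\begin{equation}\label{step}
2\eta\,\EE[F(\bar y_{k+1})-F(u)]\le\EE\norm{\bar y_k-u}^2-\EE\norm{\bar y_{k+1}-u}^2-(1-a)\EE\norm{\Delta_k}^2+\varepsilon .
\end{equation}
Let $A_l$ be the mean of $\EE F(\bar y_k)$ over $K-l<k\le K$. Summing \eqref{step} over the last $l$ steps with $u=\bar y_{K-l}$ gives $A_l\le\EE F(\bar y_{K-l})+\varepsilon/(2\eta)$. Therefore $A_l\le A_{l+1}+\varepsilon/(2\eta(l+1))$, and
\[
\EE F(x_n)=A_1\le A_K+\frac{\varepsilon\ln K}{2\eta}.
\]
Finally, bound $A_K$ by summing \eqref{step} over all $K$ steps with the given $u$, and use $\norm{d_n}^2\le K\sum_k\norm{\Delta_k}^2$.
\end{proof}

The second lemma is where $1/2$ appears. It is a frequency-domain argument of the kind used with Zames--Falb multipliers \cite{zames,lessard}. Set $x_n=w_1$ for $n\le0$, let $(c_1,c_2,c_7)=(5,4,1)$, and define
\[
q_n=\sum_{k\in\{1,2,7\}}c_k\left(\norm{x_n-x_{n-k}}^2-\norm{w_n-x_{n-k}}^2\right).
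\]

\begin{lemma}\label{alg-lem}
If $0\le\mu\le1/2$, then, whatever the vectors $d_1,\dots,d_N$ in \eqref{alg},
\[
\sum_{n=1}^Nq_n\ge\frac{1-2\mu}2\sum_{n=1}^{N+1}\norm{v_n}^2 .
\]
\end{lemma}

\begin{proof}
Extend the sequences to $n\in\ZZ$ by taking $d_n=0$ outside $\{1,\dots,N\}$ and $v_n=0$ for $n\le1$. Then $v\in\ell^2$, and $q_n=0$ outside $\{1,\dots,N\}$ because $x_n=w_n$ there. The term of $q_n$ with lag $k$, without its weight, equals
\[
\norm{v_{n+1}-\mu v_n}^2+2\Big\langle v_{n+1}-\mu v_n,\ \sum_{i=0}^{k-2}v_{n-i}+\mu v_{n-k}\Big\rangle .
\]
Let $\hat v(\theta)=\sum_nv_ne^{in\theta}$, $t=2\cos\theta$ and $C_j=2\cos j\theta$. By Parseval's identity, the sum of this term over $n$ is $\frac1{2\pi}\int_0^{2\pi}R_k\norm{\hat v}^2d\theta$, where
\begin{align*}
R_k&=1+\mu^2-\mu t+\sum_{i=0}^{k-2}(C_{i+1}-\mu C_i)+\mu C_{k+1}-\mu^2C_k\\
&=(1-\mu)S_k+\mu(tC_k-t-1)+\mu^2(1-C_k),\qquad S_k=1+C_1+\dots+C_{k-1}.
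\end{align*}
It suffices to show that $Q=5R_1+4R_2+R_7\ge(1-2\mu)/2$ for $t\in[-2,2]$. We have
\[
Q=(1-\mu)Y+\mu(tX-10t-10)+\mu^2(10-X),
\]
where
\begin{align*}
X&=5C_1+4C_2+C_7=t^7-7t^5+14t^3+4t^2-2t-8,\\
Y&=5S_1+4S_2+S_7=t^6+t^5-5t^4-4t^3+6t^2+7t+8 .
\end{align*}
Regrouping the powers of $\mu$ gives
\begin{equation}\label{cert}
Q=(1-2\mu)^2\,Y+\mu(1-2\mu)\,W+\mu^2(t-1)^2\,U,
\end{equation}
with
\begin{align*}
W&=t^8-4t^6+3t^5-t^4-8t^3+16t^2+3t+14,\\
U&=2t^6+3t^5-8t^4-10t^3+6t^2+8t+14 .
\end{align*}
The following identities are checked by expansion:
\begin{align*}
4Y&=(2t^3+t^2-6t-2)^2+2(t^2+t-2)^2+(t^2-3)^2+(2t+3)^2+2,\\
4W&=(2t^4-6t^2+3t)^2+2(2t^3-5t)^2+4(t+2)(t^2+3)+3(4-t^2)+20,\\
8U&=(4t^3+3t^2-10t-4)^2+6(t^2+t-3)^2+t^4+2t^2+20(t+2)+2 .
\end{align*}
Thus $Y\ge1/2$, $W\ge5$ and $U>0$ on $[-2,2]$. By \eqref{cert}, $Q\ge(1-2\mu)(\frac12+4\mu)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{up}]
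Let $f_n=\EE F(x_n)-F^*\ge0$. The letter $C$ denotes absolute constants. Lemma \ref{round} with $u=w^*$ gives
\[
2Hf_n+\EE\norm{x_n-w^*}^2\le\EE\norm{w_n-w^*}^2+\Xi.
\]
Together with \eqref{alg}, this bounds $Hf_n$, $\EE\norm{d_n}^2$ and $\EE|q_n|$ by $C(D^2+\Xi)$ for $n\le7$. For $n\ge8$ we apply Lemma \ref{round} with $u=x_{n-1},x_{n-2},x_{n-7}$ and obtain
\[
\EE q_n+\frac{10(1-a)}K\EE\norm{d_n}^2\le2H\sum_kc_k(f_{n-k}-f_n)+10\,\Xi .
\]
The function values telescope when we sum over $n$. Lemma \ref{alg-lem} and \eqref{vd} then give
\begin{equation}\label{vsum}
\delta\sum_{n=1}^{N+1}\EE\norm{v_n}^2\le C(D^2+N\Xi).
\end{equation}

Next we use the auxiliary sequence $z_n=w_n+\frac\mu{1-\mu}v_n$, as in \cite{ghadimi,cong}. Since $z_{n+1}=z_n+d_n/(1-\mu)$,
\begin{align*}
\norm{w_n-w^*}^2-\norm{x_n-w^*}^2={}&(1-\mu)\left(\norm{z_n-w^*}^2-\norm{z_{n+1}-w^*}^2\right)\\
&+\frac\mu{1-\mu}\left(\norm{d_n}^2+2\ip{d_n}{v_n}\right).
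\end{align*}
The last term is at most $C(\norm{v_n}^2+\norm{v_{n+1}}^2)$. Summing Lemma \ref{round} with $u=w^*$ and using \eqref{vsum} and $\delta\le2$, we get $2H\sum_{n\le N}f_n\le C(D^2+N\Xi)/\delta$. This is \eqref{rate}.

If $\sigma=0$, both $f_n$ and $\norm{d_n}^2$ are summable. The last claim follows from $\norm{\nabla F(w_n)}^2\le4Lf_n+2L^2\norm{d_n}^2$.
\end{proof}

\subsection{Failure of M-AVG above momentum $1/2$}

\begin{theorem}\label{low}
For every $\mu\in(1/2,1)$ there are a dimension $m$ and constants $h_\mu,c_\mu>0$ with the following property. Whenever $\eta L\le1$ and $K\eta L\ge h_\mu$, there are an $L$-smooth $F:\RR^m\to\RR$ in the convex class, with bounded gradient, and a point $w_1\ne w^*$ such that M-AVG with exact gradients satisfies
\[
F(y)-F^*\ge c_\mu\frac{D^2}{K\eta}
\]
at every local and global iterate $y$. For $n\ge3$, the sequence $\nabla F(w_n)$ is nonzero and has period six.
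\end{theorem}

Theorems \ref{up} and \ref{low} answer our question for convex objectives.

\begin{corollary}
Fix $\eta<1/L$. Then $(K,\eta,\mu)$ is safe for the convex class for every $K$ if and only if $\mu\le1/2$.
\end{corollary}

At $\mu=1/2$, the polynomial \eqref{cert} vanishes on $[-2,2]$ only at $t=2\cos(\pi/3)$. This suggests a cycle on the sixth roots of unity, of the type used for $K=1$ in \cite{goujaud}. Let
\[
\omega=e^{i\pi/3},\qquad\zeta=(1-\mu)\omega .
\]
Since $1-\bar\omega=\omega$, the hexagon $w_n=\omega^nw_0$ satisfies \eqref{alg} precisely when $x_n=\zeta w_n$. The learners must therefore turn by $60^\circ$ while they contract by $1-\mu$. We make them follow a logarithmic spiral that uses many branches of $\log\zeta$ at once. These branches are
\[
\lambda_k=-\rho+i\nu_k,\qquad\rho=-\ln(1-\mu),\qquad\nu_k=\pi/3+2\pi k,\qquad k\in\ZZ.
\]
The next lemma says that the spiral can be chosen so that it always moves toward the later points of all six of its rotations.

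\begin{lemma}\label{spiral}
Let $1/2<\mu<1$. There are a finite set $I\subset\ZZ$ and weights $b_k>0$ such that the curve $\Gamma(s)=(\sqrt{b_k}\,e^{\lambda_ks})_{k\in I}$ satisfies
\begin{equation}\label{G}
G_j(\tau):=\ip{\Gamma'(0)}{\omega^j\Gamma(\tau)-\Gamma(0)}>0
\end{equation}
for all $j\in\ZZ/6\ZZ$ and $\tau\in[0,1]$ with $(j,\tau)\ne(0,0)$.
\end{lemma}

\begin{proof}
It is enough to find exponentially decaying weights on $I=\ZZ$. Indeed, the truncations of $G_j$ then converge in $C^1[0,1]$. All truncations of $G_0$ vanish at $0$, and $G_0'(0)=\norm{\Gamma'(0)}^2>0$. So \eqref{G} holds for a large truncation.

Define
\[
\kappa=\frac{2|1-\zeta|^2}{1-|\zeta|^2},\qquad\Psi_*=\frac{\kappa\zeta}{1-\zeta}=\frac{2(\zeta-|\zeta|^2)}{1-|\zeta|^2},\qquad\alpha=\im\Psi_* .
\]
Then $\re\Psi_*=1-\kappa/2$ and $\zeta(\Psi_*+\kappa)=\Psi_*$. We write $b_k=\kappa m_k/|\lambda_k|^2$, so that
\[
G_j(\tau)=\re\Psi(0)-\re\big(\omega^j\Psi(\tau)\big),\qquad\Psi(\tau)=-\kappa\sum_k\frac{m_k}{\lambda_k}e^{\lambda_k\tau}.
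\]

\emph{Step 1: constant multipliers.} The $k$th Fourier coefficient of $e^{-\lambda_0\tau}$ on $(0,1)$ is $-(1-\zeta)/(\zeta\lambda_k)$. Hence for $m_k\equiv1$ the symmetric partial sums of $\Psi(\tau)$ converge to the constant $\Psi_*$ on $(0,1)$. With $\varrho=1-\mu$, the numbers $(1-\varrho^2)(1-\re(\omega^j\Psi_*))$ for $j=0,\dots,5$ are
\[
1-\varrho+\varrho^2,\quad1+\varrho,\quad1+2\varrho-2\varrho^2,\quad1+\varrho-3\varrho^2,\quad(1-2\varrho)(1+\varrho),\quad1-2\varrho .
\]
All are positive because $\varrho<1/2$. Thus
\begin{equation}\label{hex}
\re(\omega^j\Psi_*)<1\quad\text{for all }j.
\end{equation}

\emph{Step 2: damped and tilted multipliers.} Let $\beta=\pi\alpha/\kappa$ and let $\epsilon>0$ be small. Set $m_0=1$ and
\[
m_{\pm k}=(1\mp\epsilon\beta)\,r^k\prod_{l=1}^{k-1}\Big(1-\frac\epsilon l\Big),\qquad k\ge1.
\]
We choose $r\in(1-\epsilon,1)$ so close to $1$ that $Z=(1-re^{ix})^\epsilon$ differs from $(1-e^{ix})^\epsilon$ by at most $\epsilon^2$ for all real $x$. Then $0<m_k\le2r^{|k|}$, and each $m_k$ tends to $1$ as $\epsilon\to0$. In the rest of the proof $x=2\pi\tau$, error terms are uniform in $\tau$, and constants depend only on $\mu$.

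The binomial series gives
\begin{equation}\label{Sig}
\Sigma:=\sum_{k\ne0}\frac{m_k}ke^{ikx}=(1-\epsilon\beta)\frac{1-Z}\epsilon-(1+\epsilon\beta)\frac{1-\bar Z}\epsilon=-\frac{2i}\epsilon\im Z-2\beta(1-\re Z).
\end{equation}
Let $q=(\sin\pi\tau)^\epsilon\in[0,1]$. Since $(1-e^{ix})^\epsilon=2^\epsilon q\,e^{-i\epsilon(\pi-x)/2}$,
\[
\Sigma=iq(\pi-x)-2\beta(1-q)+O(\epsilon).
\]
In particular, $\Sigma$ is bounded. Now $-1/\lambda_k=i/(2\pi k)+O(k^{-2})$, and $\sum_{k\ne0}e^{ikx}/k=i(\pi-x)$ for $0<\tau<1$. Subtract the series of Step 1 from $\Psi$, and apply dominated convergence to the $O(k^{-2})$ terms. As $\epsilon\to0$,
\[
\Psi(\tau)=\Psi_*+e^{\lambda_0\tau}\frac{i\kappa}{2\pi}\big(\Sigma-i(\pi-x)\big)+o(1)=\Psi_*+(1-q)\,\Omega(\tau)+o(1),
\]
where $\Omega(\tau)=e^{\lambda_0\tau}\big(\kappa(\tfrac12-\tau)-i\alpha\big)$. By continuity this also holds at $\tau=0$ and $\tau=1$.

We have $\Omega(0)=1-\Psi_*$ and $\Omega(1)=\zeta-\Psi_*$. Moreover, $q\to1$ uniformly on compact subsets of $(0,1)$. Consequently,
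\[
\Psi(\tau)=\begin{cases}q\Psi_*+(1-q)+o(1),&0\le\tau\le1/2,\\ q\Psi_*+(1-q)\zeta+o(1),&1/2\le\tau\le1,\end{cases}
\]
and $\Psi(0)\to1$. We combine this with \eqref{hex}, with $|\zeta|<1$, and with $\re\omega^j<1$ for $j\ne0$. For small $\epsilon$, it follows that \eqref{G} holds for $j\ne0$ on $[0,1]$, and for $j=0$ on any fixed interval $[\tau_0,1]$ with $\tau_0>0$.

\emph{Step 3: $j=0$ and small $\tau>0$.} We have $\re\Psi(0)=\rho\sum_kb_k>0$ and
\[
e^{\rho\tau}\re\Psi(\tau)\le\rho\sum_kb_k-\sum_kb_k\nu_k\sin\nu_k\tau .
\]
So it suffices to show that the last sum is nonnegative. Put $\chi=\max(\tau,1-r)$. For $k\ne0$,
\[
b_k\nu_k=\kappa m_k\Big(\frac1{2\pi k}+O(k^{-2})\Big),\qquad r^{|k|}\min(1,|k|\tau)\le|k|\tau\,(|k|\chi)^{-1/3}.
\]
Since $\Sigma$ is bounded, these give
\[
\sum_kb_k\nu_k\sin\nu_k\tau=\frac\kappa{2\pi}\im\big(e^{i\pi\tau/3}\Sigma\big)+O(\tau\chi^{-1/3})=\frac\kappa{2\pi}\im\Sigma+O(\tau\chi^{-1/3}).
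\]
Suppose that $\chi\le1/8$ and $\epsilon\le1/2$. Then $|1-re^{ix}|\le8\chi\le1$, and $\vartheta=-\arg(1-re^{ix})$ lies in $[0,\pi/2]$. By \eqref{Sig} and $\sin\epsilon\vartheta\ge\epsilon\sin\vartheta$,
\[
\im\Sigma\ge2|1-re^{ix}|^\epsilon\sin\vartheta=2r\,|1-re^{ix}|^{\epsilon-1}\sin x\ge c\,\tau\chi^{-1/2}.
\]
This dominates the error once $\chi$ is at most a constant $\tau_0$ that depends only on $\mu$. Taking $\epsilon\le\tau_0$ small enough for Step 2 completes the proof.
\end{proof}

To pass from curves to a function, we use the interpolation theorem of Taylor, Hendrickx and Glineur \cite{taylor}. Suppose that finitely many triples $(p_i,g_i,f_i)$ satisfy
\begin{equation}\label{interp}
f_j-f_i-\ip{g_i}{p_j-p_i}\ge\frac1{2\Lambda}\norm{g_j-g_i}^2\quad\text{for all }i,j .
\end{equation}
Then some convex $\Lambda$-smooth $\Phi$ has $\Phi(p_i)=f_i$ and $\nabla\Phi(p_i)=g_i$. One choice with bounded gradient is
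\[
\Phi(p)=\min_y\Big\{\max_i\Big[f_i+\ip{g_i}{y-p_i}+\tfrac1{2\Lambda}\norm{g_i}^2\Big]+\tfrac\Lambda2\norm{p-y}^2\Big\}.
\]
We call the left side of \eqref{interp} the \emph{gap} from $i$ to $j$. The time change below adapts the method of Durand-Cartagena and Lemenant \cite{durand}, who realize a single smooth, strongly self-contracted curve as a convex gradient flow.

\begin{proof}[Proof of Theorem \ref{low}]
All constants depend only on $\mu$.

\emph{Step 1: function values along the spirals.} Take $\Gamma$ from Lemma \ref{spiral}, scaled so that $\norm{\Gamma'(0)}=1$. We claim that for a large $p$, the functions
\[
\tilde G_j(\tau)=G_j(\tau)+\frac{e^{-p\tau}-1}p
\]
satisfy $\tilde G_0(\tau)\ge c\tau^2$ and $\tilde G_j(\tau)\ge c$ for $j\ne0$, on all of $[-1,1]$.

Indeed, $G_0(\tau)\ge\tau-C\tau^2$, and $e^{-y}-1+y\ge\frac13\min(y^2,|y|)$ for real $y$. So there is a $\tau_1>0$ such that $\tilde G_0(\tau)\ge\tau^2$ for $|\tau|\le\tau_1$ and all large $p$. Decrease $\tau_1$ so that $G_j>0$ on $[-\tau_1,1]$ for $j\ne0$. The added term is at least $-1/p$ everywhere, and it tends to $+\infty$ uniformly on $[-1,-\tau_1]$ as $p\to\infty$. With \eqref{G}, this proves the claim.

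Define $s(t)$ by $s(0)=0$ and $\dot s=Z_0e^{-ps}/\norm{\Gamma'(s)}^2$, with $Z_0$ chosen so that $s(1)=1$. On a neighborhood of $[0,1]$, put
\[
y_j(t)=\omega^j\Gamma(s(t)),\qquad g_j=-\dot y_j,\qquad\phi(t)=\frac{Z_0}{p}e^{-ps(t)} .
\]
Then $\dot\phi=\ip{g_j}{\dot y_j}<0$ and $y_j(1)=\zeta y_j(0)$. Shifting the parameter of $\Gamma$ by $s$ applies $e^{-\rho s}$ times a unitary diagonal matrix. Hence the gap from $(y_i,g_i,\phi)(t)$ to $(y_j,g_j,\phi)(t')$ equals
\[
Z_0e^{-ps(t)}\,\tilde G_{j-i}\big(s(t')-s(t)\big).
\]
For some $c_0>0$ and all $t,t'\in[0,1]$, this is at least $2c_0$ if $i\ne j$, and at least $2c_0(t-t')^2$ if $i=j$.

\emph{Step 2: exact gradient steps.} For large $K$, define
\[
g^K_j(t)=-K\big(y_j(t+1/K)-y_j(t)\big),\qquad\phi^K(t)=\phi(0)+\int_0^t\ip{g_j^K}{\dot y_j}.
\]
By symmetry, $\phi^K$ does not depend on $j$. As $K\to\infty$, $g_j^K\to g_j$ in $C^1[0,1]$, so the gaps of the triples $(y_j,g^K_j,\phi^K)$ converge uniformly. For $i=j$ the gap is
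\[
\int_t^{t'}\ip{g_j^K(u)-g_j^K(t)}{\dot y_j(u)}\,du,
\]
so it changes by only $o(1)(t-t')^2$. Thus for $K\ge K_0$ the gaps are at least $c_0$ and $c_0(t-t')^2$ respectively, and $\phi^K$ is decreasing.

We add the triple $(0,0,\phi^*)$ with $\phi^*=\phi^K(1)-c_0/2$. Gaps from it are at least $c_0/2$. Since $0=\frac16\sum_jy_j(1)$, gaps to it are at least $\frac56c_0-\frac12c_0$. The functions $g^K_j$ are uniformly bounded and uniformly Lipschitz. Hence all these triples satisfy \eqref{interp} for some $\Lambda\ge2$ independent of $K$. We keep $(0,0,\phi^*)$ and the triples at $t=0,\frac1K,\dots,1$.

\emph{Step 3: starting from rest.} Add a real coordinate $u$, and let $A$ be large. Place a copy of each triple of Step 2 at $u'=(2+\mu)A$ and another at $u''=2A/(1-\mu)$, with zero gradient in the new coordinate. Put
\[
d=\frac{\omega\Gamma(0)}{1+\mu},\qquad w_1=(\bar\omega\Gamma(0)-d,\ 0),\qquad\ell(y,u)=-\ip dy+A\big((2+\tfrac\mu2)A-u\big).
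\]
Add two more triples, at $w_1$ and at $w_1+2(d,A)$, carrying the value and the gradient of $\ell$.

Condition \eqref{interp} between the two new triples reads $0\ge0$. We have $\ell\ge\mu A^2/2-O(1)$ at the new points and $\ell\le-\mu A^2/2+O(1)$ at the old ones. So both gaps between an old and a new triple are at least $\mu A^2/2-O(1)$. The corresponding right side of \eqref{interp} is at most $A^2/4+O(1)$. Since $\mu>1/2$, \eqref{interp} holds for a large $A$ independent of $K$. Let $\Phi$ be the interpolant, and let $F=\Phi/(K\eta)$. If $h\ge h_\mu:=\max(\Lambda,K_0)$, then $K\ge K_0$ and $F$ is $L$-smooth. A step of size $\eta$ on $F$ is a step of size $1/K$ on $\Phi$.

A convex function with the same gradient at two points has that gradient on the segment between them. Hence the first two rounds have $d_1=d_2=(d,A)$, and
\[
w_2=(\bar\omega\Gamma(0),A),\qquad w_3=(\Gamma(0),u').
\]
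From then on, by induction, $u$ increases through momentum alone and stays in $[u',u'']$. The other coordinates follow the points $y_{n-3}(k/K)$ in round $n$, and the global iterates go around the hexagon. The point $w^*=(0,u')$ minimizes $\Phi$, every iterate has $\Phi\ge\phi^*+c_0/2$ when $A$ is large, and $D$ depends only on $\mu$. The theorem follows.
\end{proof}

\begin{remark}
Theorem \ref{low} concerns the iterates and the averages of their function values or squared gradient norms, which is the criterion of \cite{cong}. It does not concern the time average of the iterates. In this example that average tends to a minimizer.
\end{remark}

\subsection{Nonconvex objectives}
Without convexity, the tolerable momentum tends to zero as the blocks get longer.

\begin{theorem}\label{nc}
Under Assumption \ref{as}, let $\sigma=0$ and $h=K\eta L$.
\begin{enumerate}
\item[(i)] If $\mu^2h<(1-\mu)/2$, then $\sum_n\norm{\nabla F(w_n)}^2<\infty$.
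\item[(ii)] If $\mu^2h\ge(4-\eta L)(1-\mu)$, there are an $L$-smooth $F:\RR\to\RR$, bounded below and with bounded derivative, and a starting point for which $F'(w_n)=-1$ for all $n$.
\item[(iii)] For every $\epsilon>0$ there is an $h_\epsilon$ such that the conclusion of (i) holds whenever $h\ge h_\epsilon$ and $\mu^2h\le4-\eta L-\epsilon$.
\end{enumerate}
\end{theorem}

\begin{remark}
By (ii) and (iii), the critical momentum is $(1+o(1))\sqrt{(4-\eta L)/h}$ as $h\to\infty$. For $K\ge2$, part (i) contains the whole parameter range of \cite[Theorem 1]{cong}. The bound there keeps a positive momentum term even when $\sigma=0$, and (i) shows that no such error floor occurs.
\end{remark}

\begin{proof}
Let $y_{n,k}$ be the local iterates of round $n$. Within a round we write $y_k=y_{n,k}$ and $g_k=\nabla F(y_k)$. Put
\[
E_n=\eta\sum_{k<K}\norm{g_k}^2,\qquad\bar g=\frac1K\sum_{k<K}g_k=-\frac{d_n}H,\qquad M_n=\frac{\norm{d_n}^2}H\le E_n .
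\]

(i) Apply smoothness to the first $K-1$ steps, and then to the move from $y_{K-1}$ to $w_{n+1}=y_{K-1}-\eta g_{K-1}+\mu v_n$. This gives
\begin{equation}\label{desc}
F(w_{n+1})-F(w_n)\le-(1-\tfrac a2)E_n+(1-a)\mu\ip{g_{K-1}}{v_n}+\tfrac L2\mu^2\norm{v_n}^2 .
\end{equation}
For a unit vector $e$, let $\pi_k=\max(0,\ip{g_k-\bar g}e)$. Some $\pi_k$ with $k<K$ vanishes. Also $|\pi_{k+1}-\pi_k|\le a\norm{g_k}$, so $\pi_{k+1}^2-\pi_k^2\le a(\pi_{k+1}^2+\norm{g_k}^2)$. We sum from the vanishing index, use $\eta\sum_{k<K}\norm{g_k-\bar g}^2=E_n-M_n$, and maximize over $e$. The result is
\begin{equation}\label{last}
\norm{g_{K-1}-\bar g}^2\le L(2E_n-M_n).
\end{equation}
Hence $\mu\ip{g_{K-1}-\bar g}{v_n}\le E_n-\frac12M_n+\frac L2\mu^2\norm{v_n}^2$. Moreover, by \eqref{alg},
\[
\mu\ip{\bar g}{v_n}=\tfrac12M_n+\tfrac1{2H}\big(\mu^2\norm{v_n}^2-\norm{v_{n+1}}^2\big).
\]
Substituting both into \eqref{desc}, we obtain
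\begin{equation}\label{lyap}
F(w_{n+1})-F(w_n)\le-\frac a2E_n+\frac{1-a}{2H}\big(\mu^2\norm{v_n}^2-\norm{v_{n+1}}^2\big)+\Big(1-\frac a2\Big)L\mu^2\norm{v_n}^2 .
\end{equation}
Sum over $n\le N$, and use $E_n\ge M_n$ and \eqref{vd}. Then
\[
\big[(1-\mu)(1+\mu-2a\mu)-(2-a)\mu^2h\big]\sum_{n\le N+1}\norm{v_n}^2\le2H\,(F(w_1)-F^*).
\]
By hypothesis, the bracket exceeds $(1-\mu)(\mu+a/2-2a\mu)$. We have $2a\mu\le1$. This is clear for $\mu\le1/2$, and otherwise it follows from $a\mu^2\le h\mu^2<\mu/2$. Thus $\mu+a/2\ge\sqrt{2a\mu}\ge2a\mu$, and the bracket is positive. So $\norm{v_n}^2$ is summable. By \eqref{lyap}, so is $E_n\ge\eta\norm{\nabla F(w_n)}^2$.

(ii) Run M-AVG from $w_1=0$ as if every derivative were $-1$. Then $d_n=H$, and $v_n$ increases to $v=H/(1-\mu)$. Let $\mathcal Q$ consist of $(-\infty,0]$ and all points at which a derivative is queried. Define $F(0)=0$ and
\[
F'(w)=-1+L\operatorname{dist}(w,\mathcal Q).
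\]
This derivative is bounded and $L$-Lipschitz, and it produces the assumed run. Between consecutive query points at distance $\Delta$, the function changes by $L\Delta^2/4-\Delta$. Therefore
\begin{align*}
F(w_{n+1})-F(w_n)&=\frac L4\big[(K-1)\eta^2+(\eta+\mu v_n)^2\big]-v_{n+1}\\
&\longrightarrow\frac v4\Big[\frac{\mu^2h}{1-\mu}+a(1+\mu)-4\Big]>0 .
\end{align*}
Since $F'\ge-1$ and the rounds have bounded length, $F$ is bounded below.

(iii) The idea is to compare points a few steps before and a few steps after the momentum jump. For any $u$, smoothness and $F(y_{k+1})\le F(y_k)-\frac\eta2\norm{g_k}^2$ give
\begin{align}
2\eta\,(F(y_{k+1})-F(u))&\le(1+a)\norm{y_k-u}^2-\norm{y_{k+1}-u}^2,\label{fw}\\
2\eta\,(F(u)-F(y_k))&\le\norm{y_{k+1}-u}^2-(1-a)\norm{y_k-u}^2.\label{bw}
\end{align}
Fix $T\ge1$ and let $J=\lceil T/a\rceil$, so that $(1+a)^{-J}$ and $(1-a)^J$ are at most $2^{-T}$. Assume $h\ge2T+4$, which gives $K\ge2J+2$. Let $u$ be the midpoint of $x_n$ and $w_{n+1}$. Sum \eqref{fw} over the first $J$ steps of round $n+1$ with weights $(1+a)^{-k-1}$. Sum \eqref{bw} over the last $J$ steps of round $n$ with weights $(1-a)^{K-1-k}$. Since $F$ does not increase within a round, each of $F(y_{n+1,J})-F(u)$ and $F(u)-F(y_{n,K-J})$ is at most $L\mu^2\norm{v_n}^2/(8(1-2^{-T}))$. Thus
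\begin{equation}\label{jump}
F(y_{n+1,J})-F(y_{n,K-J})\le\frac{L\mu^2\norm{v_n}^2}{4(1-2^{-T})}.
\end{equation}

For the middle of a round we use the sharp descent estimate of \cite{abbas}. Inequality \eqref{interp} holds for every convex $\Lambda$-smooth function. Applied to $F+\frac L2\norm\cdot^2$ with $\Lambda=2L$, it gives
\[
F(y_k)-F(y_{k+1})\ge\frac{\eta(3-a)}4\norm{g_k}^2+\frac\eta4\norm{g_{k+1}}^2+\frac{1-a}{4L}\norm{g_{k+1}-g_k}^2 .
\]
With $d_n'=-\eta\sum_{k=J+1}^{K-J-1}g_k$, it follows that
\begin{equation}\label{mid}
F(y_{n,J})-F(y_{n,K-J})\ge\frac{4-a}{4H}\norm{d_n'}^2 .
\end{equation}

The other $2J+1$ steps satisfy $\norm{d_n-d_n'}^2\le(2T+3)E_n/L$. By \eqref{last} and $h\ge1$, we have $\norm{g_{K-1}}\le3\sqrt{LE_n}$. Hence \eqref{desc} gives
\begin{equation}\label{crude}
F(w_{n+1})-F(w_n)\le-\tfrac14E_n+10L\mu^2\norm{v_n}^2 .
\end{equation}
Let $\norm\cdot_N$ be the $\ell^2$ norm over $n\le N$. Summing \eqref{jump} and \eqref{mid} bounds $\norm{d'}_N$, and summing \eqref{crude} bounds $\norm{d-d'}_N$. With \eqref{vd}, we get
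\[
(1-\mu)\norm v_N\le\left(\sqrt{\frac{\mu^2h}{(4-a)(1-2^{-T})}}+\mu\sqrt{40(2T+3)}\right)\norm v_N+O(1),
\]
where $O(1)$ does not depend on $N$. By hypothesis, $\mu^2h/(4-a)\le1-\epsilon/4$ and $\mu\le2/\sqrt h$. Choose $T$ with $2^{-T}\le\epsilon/8$, and then choose $h_\epsilon$ large. The coefficient on the right is then smaller than $1-\mu$, so $v\in\ell^2$. By \eqref{crude}, $E_n$ is summable.
\end{proof}

\subsection{Comparison with K-AVG and tuning guidelines}
\noindent$\bullet$ Convex problems with $\mu<1/2$: Neither $K$ nor $\eta$ has to be reduced when momentum is switched on. For fixed $\mu<1/2$, optimizing $\eta\le1/L$ in \eqref{rate} gives
\[
O\left(\frac{LD^2}{KN}+\frac{\tilde\sigma D}{\sqrt{PKN}}+\frac{(L\tilde\sigma^2D^4)^{1/3}}{K^{1/3}N^{2/3}}\right),\qquad\tilde\sigma^2=\frac{(1+\ln K)\sigma^2}B .
\]
Up to the logarithm, this is the tight rate of K-AVG \cite{woodworth,glasgow}. Under the step size condition of \cite[Theorem 2]{khaled}, the first term is at least of order $\mu LD^2/N$. For fixed $\mu>0$ we therefore gain a factor of order $K$ in this term.

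\medskip\noindent$\bullet$ Convex problems with $\mu>1/2$: A worst-case guarantee requires either bounded $K\eta L$ or a different update. The Nesterov form $w_{n+1}=x_n+\mu(x_n-x_{n-1})$ is one alternative; see \cite{chen,khaled}. For it, Lemma \ref{round} with $\sigma=0$ and $u=x_{n-1}$ gives the usual energy inequality, which makes the steps square-summable for every $\mu<1$.

\medskip\noindent$\bullet$ Nonconvex problems: $K$ must not exceed the order $(1-\mu)/(\mu^2\eta L)$, however many processors are available. With exact gradients this order is also sufficient. For small $\mu$, halving the momentum allows blocks about four times as long.

\section{An Explicit Example}
We report no experiments, and we have not estimated $m$ or $h_\mu$ in Theorem \ref{low}. They may be very large when $\mu$ is close to $1/2$. For
\[
\mu>1-e^{-\pi/\sqrt3}\approx0.837,
\]
which includes the common choice $\mu=0.9$, the planar spiral $\Gamma(s)=e^{\lambda_0s}$ already works. The failure then occurs in $\RR^3$.

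To see this, let $\vartheta=\arctan(\pi/(3\rho))$, so that $\vartheta<\pi/6$. Condition \eqref{G} becomes
\[
e^{-\rho\tau}\cos\big(\vartheta+\pi(\tau+j)/3\big)<\cos\vartheta .
\]
For $j=0,\dots,4$ and $(j,\tau)\ne(0,0)$, the angle lies in $(\vartheta,2\pi-\vartheta)$, so the inequality holds. For $j=-1$, the left side starts at $\cos(\pi/3-\vartheta)<\cos\vartheta$. Its derivative is $-|\lambda_0|e^{-\rho\tau}\cos(\pi(\tau-1)/3)$, which is negative.

\section{Conclusions}
We have determined how much block momentum is compatible with arbitrarily long blocks. On smooth convex objectives the limit is exactly $1/2$, and above it a cycle of period six appears. On smooth nonconvex objectives the limit is asymptotic to $\sqrt{(4-\eta L)/(K\eta L)}$. In the worst case, the advice of \cite{cong} to shorten blocks as momentum grows is thus necessary for nonconvex problems. For convex problems, convergence requires it only above $1/2$.

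Our positive nonconvex results assume exact gradients, and we make no claim about long blocks with noise in that setting. The exact convex threshold for a given finite $K$, and the speed at which it approaches $1/2$, also remain open.

\begin{thebibliography}{99}
\bibitem{abbas} H. Abbaszadehpeivasti, E. de Klerk, and M. Zamani. The exact worst-case convergence rate of the gradient method with fixed step lengths for $L$-smooth functions. \emph{Optimization Letters}, 2022.
\bibitem{agarwala} A. Agarwala. High dimensional theory of two-phase optimizers. arXiv:2603.26954, 2026.
\bibitem{chen} K. Chen and Q. Huo. Scalable training of deep learning machines by incremental block training with intra-block parallel optimization and blockwise model-update filtering. In \emph{ICASSP}, 2016.
\bibitem{cong} G. Cong and T. Liu. Accelerate distributed stochastic descent for nonconvex optimization with momentum. arXiv:2110.00625, 2021.
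\bibitem{durand} E. Durand-Cartagena and A. Lemenant. Self-contracted curves are gradient flows of convex functions. \emph{Proceedings of the AMS}, 2019.
\bibitem{ghadimi} E. Ghadimi, H. R. Feyzmahdavian, and M. Johansson. Global convergence of the heavy-ball method for convex optimization. In \emph{European Control Conference}, 2015.
\bibitem{glasgow} M. Glasgow, H. Yuan, and T. Ma. Sharp bounds for federated averaging (local SGD) and continuous perspective. In \emph{AISTATS}, 2022.
\bibitem{goujaud} B. Goujaud, A. Taylor, and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.
\bibitem{khaled} A. Khaled, S. Kale, A. Douillard, C. Jin, R. Fergus, and M. Zaheer. Understanding outer optimizers in local SGD: learning rates, momentum, and acceleration. arXiv:2509.10439, 2025.
\bibitem{lessard} L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM Journal on Optimization}, 2016.
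\bibitem{pt1} D. Pasechnyuk-Vilensky and M. Tak\'a\v{c}. Two answers on heavy-ball dynamics. arXiv:2610.09912, 2026.
\bibitem{pt2} D. Pasechnyuk-Vilensky and M. Tak\'a\v{c}. Exact (non-)accelerations of heavy-ball discretizations. arXiv:2611.13584, 2026.
\bibitem{shamir} O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. In \emph{ICML}, 2013.
\bibitem{taylor} A. Taylor, J. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Mathematical Programming}, 2017.
\bibitem{topollai} K. Topollai, A. Ma, T. Dimlioglu, S. J. Tay, and A. Choromanska. Outer-momentum restarting in high-dimensional two-phase optimization. arXiv:2605.28585, 2026.
\bibitem{slowmo} J. Wang, V. Tantia, N. Ballas, and M. Rabbat. SlowMo: improving communication-efficient distributed SGD with slow momentum. In \emph{ICLR}, 2020.
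\bibitem{woodworth} B. Woodworth, K. K. Patel, S. U. Stich, Z. Dai, B. Bullins, H. B. McMahan, O. Shamir, and N. Srebro. Is local SGD better than minibatch SGD? In \emph{ICML}, 2020.
\bibitem{zames} G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. \emph{SIAM Journal on Control}, 1968.
\bibitem{zavriev} S. K. Zavriev and F. V. Kostyuk. Heavy-ball method in nonconvex optimization problems. \emph{Computational Mathematics and Modeling}, 1993.
\bibitem{zhou} F. Zhou and G. Cong. On the convergence properties of a $K$-step averaging stochastic gradient descent algorithm for nonconvex optimization. arXiv:1708.01012, 2017.
\end{thebibliography}

\end{document}
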